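\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\title{A Square-Root Law for Social Learning\\ in Multi Agent Multi Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the social learning model of Sankararaman, Ganesh and Shakkottai, $n$ agents play the same $K$ armed bandit and recommend arms to uniformly random peers. Their regret bound, and its later improvements, contain the factor $\lceil K/n\rceil$, which stops decreasing at $n=K$. With full interaction the factor is $K/n$. We determine how much of this difference can be removed when agents outnumber arms.

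Suppose that the arm-gap is at least $\varepsilon$ and that each agent may make $B$ recommendations, at times of its own choosing. For large systems, small $\varepsilon$ and at least polylogarithmic $B$, we show that the optimal per-agent regret is
\[
\Big(\frac Kn+\sqrt{\frac{K}{nB}}\Big)\frac1\varepsilon
\]
up to logarithmic factors. The lower bound holds for all algorithms in which agents play the arms they have heard of and use arm-ids only through comparisons, even if recommendations carry scores. The matching algorithm is fully asynchronous and sends only arm-ids. It tests an arm by whether a nearly critical branching process of recommendations survives.

Thus, on a polylogarithmic budget, $\lceil K/n\rceil$ can be lowered to $\sqrt{K/n}$ and no further. Matching full interaction takes about $n/K$ messages per agent.
\end{abstract}

\section{Introduction}

Word of mouth is a very limited way to share data. A recommendation names one option, and it reaches whoever happens to be listening. Sankararaman, Ganesh and Shakkottai \cite{SGS} showed that it is nevertheless effective in the Multi Armed Bandit (MAB) problem. With $n$ agents, $K$ arms and arm-gap $\Delta$, their per-agent regret is of order $(\lceil K/n\rceil+\log n)\log(T)/\Delta$, plus a term of order $\mathrm{polylog}(n)/\Delta^2$ that they interpret as the cost of gossip.

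Chawla et al.\ \cite{CSGS} removed the $\log n$ from the leading term. Newton, Ganesh and Reeve \cite{NGR} then showed that, summed over the agents, the coefficient of $\log T$ can equal that of full interaction. These papers compare their algorithms with lower bounds that hold under unlimited communication. This leaves open whether gossip has an unavoidable cost at finite horizons. We show that it does, that the cost can be a factor polynomial in $n$, and we find its order.

\subsection{Model Overview}

Agents act at the ticks of independent Poisson clocks. Each starts with one arm and becomes aware of others through recommendations. There are $n\ge K$ agents, so each arm starts with about $n/K$ holders. Together, the holders of an arm quickly collect enough samples to evaluate it. However, their messages go to random agents and rarely reach the same one. The question is whether evidence can be combined when those who hold it do not meet.

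\subsection{Main Result}

Evidence can be combined in this way, at a quadratic price. Up to logarithms, evaluating an arm $D$ times faster than a lone agent takes $D$ agents and $D^2$ recommendations of that arm. A budget of $B$ messages per agent provides $nB/K$ recommendations per arm. The regret is therefore governed by
\begin{equation}\label{eq:omega}
\omega:=\frac Kn+\sqrt{\frac{K}{nB}} .
\end{equation}
Theorem \ref{thm:lower} gives a lower bound of $\widetilde\Omega(\omega/\varepsilon)$ when $n/K$, $B$ and $1/\varepsilon$ are at most a small power of $n$. Theorem \ref{thm:upper} gives an upper bound of $\widetilde O(\omega/\varepsilon+\varepsilon^{-1/3})$ for all $n\ge K$. A tilde hides powers of $\log(nT/\varepsilon)$.

\subsection{Comparison with Benchmark Systems}

\noindent\textbf{1. No Communication} - An agent that explores all the arms by itself has regret $\widetilde\Theta(K/\varepsilon)$ over long horizons. Relative to this, the optimal gain from gossip is $K/\omega$, which is of order $\min(n,\sqrt{nKB})$.

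\medskip
\noindent\textbf{2. Full Interaction} - If all samples are shared, the per-agent regret is $\widetilde O(K/(n\varepsilon))$ \cite{SGS}. For $B<n/K$, gossip loses a factor of $\sqrt{n/(KB)}$, up to logarithms.

\medskip
\noindent\textbf{Organization of the Paper} - Sections \ref{sec:setting} and \ref{sec:algo} define the model and the algorithm. The theorems are stated in Section \ref{sec:main} and their proofs are outlined in Section \ref{sec:sketch}. Section \ref{sec:related} covers earlier work. The lower bound is proved in Appendices \ref{app:lower} and \ref{app:good}, and the upper bound in Appendix \ref{app:upper}.

\section{Problem Setting}\label{sec:setting}

There are $n\ge K\ge2$ agents. A play of arm $k\in\{1,\dots,K\}$ gives an independent Bernoulli reward with unknown mean $\mu_k\in(0,1)$. Let $\mu_*$ be the largest mean, and let $\Delta$ be the difference between the two largest means. The gap of arm $k$ is $\mu_*-\mu_k$. Logarithms are natural, and $c,C$ denote positive universal constants.

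\subsection{System Model}

\noindent\textbf{Clock Process} - The agents have independent unit rate Poisson clocks, whose ticks are called \emph{epochs}.

\medskip
\noindent\textbf{Initial Arms} - A deck of $n$ cards shows each arm $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ times. It is dealt uniformly at random, one card to each agent. If all agents follow the same rule, this gives the same average regret as a fixed assignment.

\medskip
\noindent\textbf{Agent's Actions} - At each epoch an agent plays an arm, sees the reward, and may send one message, which arrives immediately. Its \emph{history} is the ordered list of its dealt arm, plays, rewards, and messages sent and received. Its actions are a function of its index, its history and a random seed. The seeds are independent of all other randomness.

\subsection{Performance Metric}

Let $R_i^{(T)}$ be the sum of the gaps of the arms played by agent $i$ in its first $T$ epochs. We study $\overline R(T):=\frac1n\sum_i\E[R_i^{(T)}]$. An algorithm has \emph{budget $B$ over $t$ epochs} if, on every sample path, each agent sends at most $B$ messages in its first $t$ epochs.

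\subsection{Model Assumptions}

As in \cite{SGS}, the agents know a number $\varepsilon\le\Delta$, and we take $0<\varepsilon\le1/4$. They also know $n,K,B$ and $T$. A \emph{recommendation algorithm} is one with the following properties.
\begin{itemize}
\item[(A1)] An agent plays only arms it is \emph{aware} of, namely its dealt arm and the arms named in messages it has received.
\item[(A2)] A message consists of the id of an arm that the sender is aware of, and a \emph{note} from an alphabet of size $A\ge1$. It goes to an independent, uniformly random other agent. Neither party is told the identity of the other.
\item[(A3)] Arm-ids are used only through comparisons. That is, if the ids in a history are relabelled by an increasing map, then the agent's next action is relabelled in the same way.
\end{itemize}
The algorithm of \cite{SGS}, with ties broken by arm-id, has these properties with $A=1$. Property (A3) is the order-invariance condition of distributed computing \cite{NS}. Memory, computation and the timing of messages are unrestricted.

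\section{Algorithm}\label{sec:algo}

The algorithm locates $\mu_*$ with increasing precision. It does so through \emph{tests}, each of which asks whether some arm has a mean close to or above a threshold $x$.

\subsection{Notation}

Let $\ell=\lceil10\log(nT/\varepsilon)\rceil$. The \emph{stages} are $j=0,\dots,J$, where $J$ is the least integer with $3\ell2^{-J}<\varepsilon$. Then $2^J\le6\ell/\varepsilon$ and $J+1\le\ell$. Let $D_*$ be the largest of $1,2,4,\dots$ with $D_*^2\le nB/(10^4K\ell^3)$, or $D_*=1$ if there is none. The parameters of stage $j$ are
\begin{gather*}
\delta=2^{-j},\qquad D=\min\big(D_*,2^{\lfloor 2j/3\rfloor}\big),\qquad a=\frac{1}{D\delta},\\
Z=120KD\ell,\qquad F=\lceil 4Z/n\rceil+\ell,\qquad U=5000\,\ell^3a^2F .
\end{gather*}
Apart from $\delta$, these are integers that do not decrease with $j$. Also $D\le a^2$.

\subsection{Algorithm Description}

\noindent\textbf{Initialization} - An agent starts in stage $0$ with threshold $x=1$. Its \emph{incumbent} is its dealt arm.

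\medskip
\noindent\textbf{Rounds} - An agent groups its own epochs into rounds of $3U$ epochs. It sends messages only in the middle third of a round. An incoming message is assigned to the round containing the agent's next epoch. A test consists of $D$ branching rounds followed by $8\ell$ broadcast rounds. The agent plays its incumbent at every epoch for which no other arm is specified below.

\medskip
\noindent\textbf{Branching Rounds} - In the first round, the agent creates a Poisson number of \emph{tokens} of its dealt arm, with mean $2D\ell/\lfloor n/K\rfloor$. In each later round, it has one token for each recommendation received in the previous round.

The tokens are processed one at a time in the first third of the round. For each token, the agent plays the token's arm repeatedly and runs a walk started at $0$. After a reward $X$, the walk moves by $+1$ with probability $(1+X-x)/2$ and by $-1$ otherwise. The token \emph{dies} if the walk reaches $-a$ and \emph{succeeds} if it reaches $a$. For each success in rounds $1,\dots,D-1$, the agent recommends that arm twice. A success in round $D$ makes the agent \emph{informed} of that arm.

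\medskip
\noindent\textbf{Broadcast Rounds} - Each informed agent sends, once per round, the first arm of which it was informed in this test. The recipient is informed of that arm from the end of the round onwards.

\medskip
\noindent\textbf{End of a Test} - An uninformed agent sets $x\leftarrow\max(0,x-\delta)$ and starts another test. An informed agent makes its arm the incumbent, sets $x\leftarrow\min(1,x+\delta)$, and enters the next stage. All agents begin each test uninformed. After stage $J$, an agent plays its incumbent and is silent.

\medskip
Work or messages that do not fit in their third of a round are dropped. An agent that has sent $B$ messages sends no more.

\subsection{Remarks on the Algorithm}

This is a recommendation algorithm with $A=1$ and budget $B$. It uses neither agent indices nor a common clock. No agent estimates the mean of an arm, since the evidence for an arm is carried by its number of tokens. An arm that is recommended to an agent more often receives more trials from it. This is one form of the `soft' awareness proposed in the conclusion of \cite{SGS}.

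\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:lower}
Let $B\ge1$, $T\ge\varepsilon^{-2}$, $n\ge K$ and
\begin{equation}\label{eq:range}
n\ge C\Big(\frac{AnB}{K\varepsilon}\Big)^{12}.
\end{equation}
For every recommendation algorithm with budget $B$ over $\lceil\varepsilon^{-2}\rceil$ epochs, there is an instance with $\Delta\ge\varepsilon$ on which
\[
\overline R(T)\ge c\left(1+\frac{K}{n\varepsilon}+\frac{1}{\varepsilon\log^2n}\sqrt{\frac{K}{nB}}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n\ge K$ and $B\ge20\ell^2$. On every instance with $\Delta\ge\varepsilon$, the algorithm of Section \ref{sec:algo} gives every agent $i$ the regret
\[
\E[R_i^{(T)}]\le C\ell^{10}\left(\frac{K}{n\varepsilon}+\frac1\varepsilon\sqrt{\frac{K}{nB}}+\varepsilon^{-1/3}\right).
\]
If $\Delta<\varepsilon$, the same bound holds with $\varepsilon T$ added.
\end{theorem}

Since $\varepsilon^{-1/3}\le\omega/\varepsilon$ when $\varepsilon\le\omega^{3/2}$, the two bounds match for small gaps.

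\begin{corollary}\label{cor}
Suppose that the hypotheses of both theorems hold and that $\varepsilon\le\omega^{3/2}$. Among recommendation algorithms with budget $B$ over $T$ epochs, the optimal worst-case regret on instances with $\Delta\ge\varepsilon$ is $\widetilde\Theta(\omega/\varepsilon)$.
\end{corollary}

\begin{remark}
For an example, let $n=N^{40}$, $K=N^{39}$, $\Delta\ge\varepsilon=N^{-2}$, $T=n^3$ and $B=20\ell^2$, with $N\to\infty$. Up to logarithms, full interaction has regret $N$, while the optimal recommendation algorithm has regret $N^{3/2}$. At $\Delta=\varepsilon$, the term $\lceil K/n\rceil/\Delta$ in \cite{SGS,CSGS} is $N^2$, and the additive term of \cite{SGS} is $N^4$.
\end{remark}

\subsection{Discussion}

Theorem \ref{thm:lower} constrains only the first $\lceil\varepsilon^{-2}\rceil$ epochs of communication. It therefore applies to anytime algorithms that send $O(\log n+\log t)$ messages in $t$ epochs. In the range \eqref{eq:range}, such an algorithm has regret $\Omega(\sqrt{K/n}/(\varepsilon\log^{5/2}n))$ at every later horizon, whatever its coefficient of $\log T$.

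The alphabet size $A$ appears only in \eqref{eq:range}. Thus, in a large system, it does not help to attach an empirical mean of accuracy $\varepsilon$, a sample count, or a summary of a recommendation's earlier hops. Our algorithm matches the lower bound without any of these.

The results have three limitations. The lower bound is proved only in the range \eqref{eq:range}. The algorithm knows the horizon and needs a budget of order $\ell^2$. Finally, the constants and the powers of the logarithms are large, so the algorithm shows which rate is attainable but is not tuned for practice.

\section{Proof Sketch}\label{sec:sketch}

This section is informal, and the proofs do not depend on it.

\subsection{Upper Bound}

The tokens of an arm with mean $\mu$ form a branching process with mean offspring about $1+a(\mu-x)$. Over $D$ generations, its expected size changes by a factor of about $e^{(\mu-x)/\delta}$. A critical process needs about $D$ initial tokens to last $D$ generations. Hence a test uses about $D^2$ messages per arm, and for $D\le n/K$ it takes time about $Da^2=1/(D\delta^2)$. Thresholds are tried from above, so no arm is supercritical enough to flood the network.

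\subsection{Lower Bound}

Let $M\approx nB/K$ be the number of messages per arm. Picture the recommendations of one arm up to time $\tau$ as a tree with $M$ segments. Say that segment $v$ lasts for time $\tau_v$, and is pivotal for the arm's survival with probability $\pi_v$. Raising the arm's mean by $\varepsilon$ changes its survival probability by roughly $\varepsilon\sum_v\pi_v\sqrt{\tau_v}$. The pivotal segments of a surviving tree lie on one path, which suggests $\sum_v\pi_v\tau_v\lesssim\tau$. The influence inequality of O'Donnell and Servedio \cite{OS} suggests $\sum_v\pi_v\lesssim\sqrt M$. The change is then at most about $\varepsilon\tau^{1/2}M^{1/4}$, so the best arm cannot stand out before time $1/(\varepsilon^2\sqrt M)$.

The difficulty is that a general algorithm does not generate a branching process. Arms compete inside each agent, and agents can signal through timing, so a single reward may affect the whole network. We handle this in three steps.
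\begin{enumerate}
\item We hide the best arm in a block of arms, and condition on everything except which sender of a block arm reached which recipient. If all means are equal, this matching is exactly uniform (Lemma \ref{lem:wiring}).
\item Weighting by the likelihood ratio turns the exploration of one arm's tree into a branching process. We control it with an exponential potential whose rate decreases in time (Lemma \ref{lem:potential}). Convexity of the potential absorbs the effect of an agent's early samples. The decreasing rate absorbs the effect of its later samples.
\item We compare the true and the branching probabilities tree by tree. This avoids any need for the two instances to be close in total variation, which they need not be.
\end{enumerate}

\section{Related Work}\label{sec:related}

The model, the awareness rule and the device of treating Poisson clocks as nearly synchronous come from \cite{SGS}. The closest later papers are \cite{CSGS,NGR}. They use pull gossip on general graphs and do not need to know $\varepsilon$. Agarwal et al.\ \cite{AAA} broadcast arm-ids and obtain regret $\widetilde O(\sqrt{(K/n+n)T})$. We know of no earlier lower bound that separates recommendations to random peers from full interaction by a polynomial factor.

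Much more is possible with fixed or chosen partners. Wang et al.\ \cite{WHCW} obtain nearly optimal minimax regret with $O(n\log(nK))$ total communication through a server, and show that $\Omega(n)$ is needed. Yang et al.\ \cite{Yang} obtain optimal individual regret at a communication cost independent of $T$. Barnea et al.\ \cite{BLM} obtain an $n$-fold gain on any connected graph with short messages, up to an additive term $O(K^2+K\sqrt{\log T})$. A different square root appears in the work of Hillel et al.\ \cite{Hillel}, where a single round of communication gives a speed-up of $\sqrt n$ in best arm identification. Their lower bound and those of \cite{TZZ,KZ} limit the number of rounds. Ours places no limit on the length of a chain of messages.

The idea that an arm's popularity can act as a weight is central to the imitation dynamics of \cite{CKV,SZL,LA}, in which agents interact at every step. In particular, Lazarsfeld and Alistarh \cite{LA} obtain polylogarithmic regret when the means are constants. Our tests also resemble the `go with the winners' method of Aldous and Vazirani \cite{AV}, and our broadcast is the push protocol studied in \cite{FG}. In the lower bound, hiding a few agents behind a uniform matching is in the spirit of privacy amplification by shuffling \cite{Erl}.

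\section{Conclusion and Open Problems}

When agents outnumber arms, additional agents continue to help, but on a small budget they help only as the square root of their number. Three questions remain. First, how far can \eqref{eq:range} be relaxed? Recommendations of a typical arm begin to meet when $nB/K$ reaches $\sqrt n$, and the law may change there. Second, does the lower bound hold for arbitrary messages of $O(\log(nK))$ bits sent to random agents? Such messages can encode functions of many arms, and our proof does not cover them. Third, can the upper bound be attained without knowing $\varepsilon$?

\appendix

\section{Lower Bound Analysis - Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\PP_0$ be the law of the system when all means are $1/2$. Let $\PP_k$ be the law when the mean of arm $k$ is raised to $1/2+\varepsilon$. Set
\[
M=\Big\lceil\frac{n(B+1)}K\Big\rceil\le\frac{3nB}{K},\qquad R=2^{11}M,\qquad \beta=\frac{1}{2^{15}M},\qquad\lambda=\lceil4\log n\rceil .
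\]
Let $c_0$ be a sufficiently small universal constant. Until Section \ref{sec:finish}, $\tau$ is an integer with
\begin{equation}\label{eq:tau}
\frac1\varepsilon\le\tau\le\frac{c_0}{\lambda^2\varepsilon^2\sqrt M},
\end{equation}
and we observe the system up to time $\tau$. Note that \eqref{eq:tau} forces $\varepsilon\le c_0$, so that $\tau\ge40$.

Divide $(0,\tau]$ into \emph{slots} $(t-\beta,t]$. We call $0,\beta,2\beta,\dots,\tau$ the \emph{grid times}. The clocks are \emph{typical} if
\begin{itemize}
\item[(C1)] each agent has at most $\lambda$ epochs in each interval $(j-1,j]$, $j=1,\dots,\tau$;
\item[(C2)] each slot contains at most $2\beta n$ epochs in total;
\item[(C3)] at least $n/2$ agents have at least $\tau/2$ epochs.
\end{itemize}
By a Chernoff bound, (C1) fails with probability at most $6n\tau e^{-\lambda}$. By Chebyshev's inequality, (C2) fails with probability at most $\tau/(\beta^2n)$. A given agent has fewer than $\tau/2$ epochs with probability at most $4/\tau\le1/10$, so (C3) fails with probability at most $1/5$. By \eqref{eq:range}, the clocks are therefore typical with probability at least $1/2$.

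\begin{proposition}\label{prop:slow}
Conditionally on any seeds and any typical clocks,
\[
\frac1K\sum_{k=1}^K\PP_k[\text{at most $R$ agents are aware of arm $k$ at time $\tau$}]\ge\frac1{16}.
\]
\end{proposition}

Fix the seeds and typical clocks for the proof of this proposition. Each agent has at most $\lambda\tau\le\varepsilon^{-2}$ epochs, so it sends at most $B$ messages. Define
\begin{gather*}
\kappa=12\lambda,\qquad\alpha=\lceil(24\kappa\varepsilon\tau)^2\rceil,\qquad\eta=\frac1{24R},\\
Q=\frac{2A\tau}\beta+2,\qquad g=2^{21}Q^3\lambda^2R^2 .
\end{gather*}
Since $\varepsilon\tau\ge1$, we have $\alpha\le2(24\kappa\varepsilon\tau)^2$. For small $c_0$, \eqref{eq:tau} then gives
\begin{equation}\label{eq:small}
\kappa\varepsilon\sqrt\tau\le\frac12,\qquad \kappa^2\varepsilon^2\alpha\le1152(\kappa^2\varepsilon^2\tau)^2\le\frac1{32R}.
\end{equation}
The last inequality is where the factor $\sqrt M$ in \eqref{eq:tau} is needed. We also have $g=O(A^3M^5\varepsilon^{-6})$. Hence, if the constant in \eqref{eq:range} is large enough,
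\begin{equation}\label{eq:g}
(gM)^2\le2^{-12}n,\qquad g\le n/M\le K .
\end{equation}

\subsection{Blocks and the Good Event}

Form $\lfloor K/g\rfloor\ge K/(2g)$ disjoint \emph{blocks} of $g$ consecutive arms, and fix a block $G$. A \emph{delivery} is a card or a message that carries an arm of $G$. Let $\Gamma$ be the number of deliveries. A message is \emph{crowded} if its recipient has an epoch, or receives another message, in the same slot.

Every delivery has a \emph{type} $\sigma$, with a grid time $t(\sigma)$. Cards have type $0$, with $t(0)=0$, and count as uncrowded. The type of a message consists of the right endpoint $t(\sigma)$ of its slot, its note, and whether it is crowded. There are $Q-1$ types.

Let $V_\sigma$ be the set of agents whose first delivery has type $\sigma$, and let $m_\sigma=|V_\sigma|$. Let $w_{i\rho}\le\lambda$ be the number of deliveries of type $\rho\ne0$ sent by agent $i$. For a reward $X$, write $\xi=2X-1$, and put
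\[
L_i(s)=\prod(1+2\varepsilon\xi),
\]
where the product is over the plays of arms of $G$ by agent $i$ up to time $s$. If $\sigma$ is uncrowded and $i\in V_\sigma$, then
\begin{equation}\label{eq:causal}
L_i(t(\sigma))=1,\qquad\text{and}\qquad w_{i\rho}=0\ \text{ unless }t(\rho)>t(\sigma).
\end{equation}

Write $\av{\cdot}_\sigma$ for the average over $i\in V_\sigma$. For uncrowded $\sigma$ with $m_\sigma>0$, let $u=\min(t(\sigma)+\alpha,\tau)$ and
\begin{multline*}
e_\sigma=\big|\av{L_i(\tau)-1}_\sigma\big|+\big|\av{L_i(\tau)-L_i(u)}_\sigma\big|\\
+\sum_{\rho\ne0}\big|\av{w_{i\rho}\,[L_i(\tau)-L_i(u\vee t(\rho))]}_\sigma\big| .
\end{multline*}
A type is \emph{bad} if it is crowded, or $m_\sigma<6R^2$, or $e_\sigma>\eta$. The run is \textbf{Good} for $G$ if the following three events occur.
\begin{itemize}
\item \emph{Event} $\mathcal E_1$ - We have $\Gamma\le16gM$, and no agent gets two deliveries.
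\item \emph{Event} $\mathcal E_2$ - For all uncrowded $\sigma$, all $i\in V_\sigma$ and all grid times $t(\sigma)+s\in[t(\sigma),\tau]$,
\[|L_i(t(\sigma)+s)-1|\le\kappa\varepsilon\sqrt{s\vee1}.\]
\item \emph{Event} $\mathcal E_3$ - We have $\sum_{\sigma\text{ bad}}m_\sigma\le g/128$.
\end{itemize}

\begin{lemma}\label{lem:good}
The average over blocks $G$ of $\PP_0[\text{Good for }G]$ is at least $1/2$.
\end{lemma}

The proof is given in Appendix \ref{app:good}.

\subsection{The Wiring is Uniform}

The \emph{record} of a run consists of:
\begin{itemize}
\item all the histories, with the slot of each event, and with every id in $G$ replaced by one placeholder symbol;
\item the recipient of each card outside $G$;
\item the sending epoch and the recipient of each message that is not an uncrowded delivery.
\end{itemize}
The record determines all $V_\sigma$, $w_{i\rho}$ and $L_i$, and whether the run is Good.

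The \emph{sources} of type $0$ are the cards of $G$. The sources of a type $\sigma\ne0$ are the epochs at which deliveries of that type were sent. They too are determined by the record. On $\mathcal E_1$, the run gives a bijection from the sources of type $\sigma$ to $V_\sigma$. The family of these bijections, over uncrowded $\sigma$, is the \emph{wiring}.

\begin{lemma}\label{lem:wiring}
Under $\PP_0$, given a record in $\mathcal E_1$, the bijections in the wiring are independent and uniform.
\end{lemma}
\begin{proof}
Take any family of bijections, and direct each uncrowded source to the agent assigned to it. Fill in the placeholders by following the deliveries forward in time from the cards.

The recipient of an uncrowded message has no other event in that slot. Hence no agent sends to itself, and the order of each agent's events is unchanged. Each agent is aware of at most one arm of $G$, and $G$ is an interval. Its history therefore changes only by an increasing relabelling. By (A3), we obtain a possible run of the algorithm, and it has the same record.

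Conversely, the record and the wiring determine the run. Under $\PP_0$, a possible run with $p$ plays and $q$ messages has probability $(n!)^{-1}2^{-p}(n-1)^{-q}$. Both $p$ and $q$ are fixed by the record, so all wirings are equally likely.
\end{proof}

\subsection{A Tilted Branching Process}

Fix a Good record and an arm $k\in G$, and ignore types with $m_\sigma=0$. Write $L_i=L_i(\tau)$ and $z_\sigma=\av{L_i}_\sigma$. If $\sigma$ is not bad, then $z_\sigma\ge1-\eta$. Moreover, $L_i\in[1/2,3/2]$ for $i\in V_\sigma$, by $\mathcal E_2$ and \eqref{eq:small}.

Define weights backwards in time, which is possible by \eqref{eq:causal}. Let $h_\sigma=1$ if $\sigma$ is bad, and otherwise let
\[
h_\sigma=\min\Big\{1,\ \frac1R+\Big\langle\sum_{\rho\ne0}w_{i\rho}h_\rho\Big\rangle_\sigma\Big\}.
\]
Call $\sigma$ \emph{regular} if $h_\sigma<1$. Let $N_k$ be the number of cards of arm $k$.

\begin{lemma}\label{lem:root}
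We have $N_kh_0\le1/32$.
\end{lemma}
\begin{proof}
Every type satisfies
\[
m_\sigma h_\sigma\le m_\sigma\Big(\frac1R+\mathbf 1_{\sigma\text{ bad}}\Big)+\sum_{i\in V_\sigma}\sum_{\rho\ne0}w_{i\rho}h_\rho .
\]
Sum over $\sigma$. On $\mathcal E_1$ we have $\sum_iw_{i\rho}=m_\rho$, so the terms $m_\rho h_\rho$ with $\rho\ne0$ cancel. This leaves $m_0h_0\le\Gamma/R+g/128\le g/64$. Finally, $N_k\le2\lfloor n/K\rfloor\le2m_0/g$.
\end{proof}

Consider the following branching process, whose law we denote by $\widetilde\PP$. Its particles are copies of sources, and it starts from the $N_k$ cards of arm $k$. A particle of regular type $\sigma$ independently picks an agent $i\in V_\sigma$ with probability $L_i/(m_\sigma z_\sigma)$. Its children are the sources at which $i$ sent deliveries, so it has $w_{i\rho}$ children of type $\rho$. Other particles have no children. The process is finite, by \eqref{eq:causal}. Let
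\[
Y=\frac{\#\{\text{regular particles}\}}R+\#\{\text{other particles}\}.
\]
Let $\phi_\sigma$ be the mean of $e^{-Y}$ when the process starts instead from one particle of type $\sigma$. Put $\gamma_t=3-t/\tau\in[2,3]$.

\begin{lemma}\label{lem:potential}
For every type $\sigma$, we have $\phi_\sigma\ge\exp(-\gamma_{t(\sigma)}h_\sigma)$.
\end{lemma}
\begin{proof}
If $\sigma$ is not regular, then $\phi_\sigma=e^{-1}$ and $h_\sigma=1$. For regular $\sigma$ we use backward induction on $b=t(\sigma)$, and drop $\sigma$ from the averages. Put
\[
H_i=\sum_{\rho\ne0}w_{i\rho}\gamma_{t(\rho)}h_\rho,\qquad y_i=H_i-\av{H_i},\qquad d=\av{|y_i|},
\]
\[
W=\Big\langle\sum_{\rho\ne0}w_{i\rho}h_\rho\frac{t(\rho)-b}\tau\Big\rangle .
\]
The definition of $h_\sigma$ gives
\begin{equation}\label{eq:meanH}
\av{H_i}=\gamma_b\Big(h_\sigma-\frac1R\Big)-W\le3,\qquad 0\le\frac1R+W\le1 .
\end{equation}
By the induction hypothesis,
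\begin{equation}\label{eq:ind}
\phi_\sigma\ge e^{-1/R-\av{H_i}}\ \frac{\av{L_ie^{-y_i}}}{z_\sigma}.
\end{equation}

\noindent\textbf{Step 1} - We bound $\av{(L_i-1)y_i}$ by splitting the samples at $u=\min(b+\alpha,\tau)$. We have the identity
\begin{align*}
\av{(L_i-1)y_i}={}&\av{(L_i(u)-1)y_i}+\sum_{\rho:\,t(\rho)>u}\gamma_{t(\rho)}h_\rho\av{w_{i\rho}[L_i(t(\rho))-L_i(u)]}\\
&+\sum_{\rho\ne0}\gamma_{t(\rho)}h_\rho\av{w_{i\rho}[L_i-L_i(u\vee t(\rho))]}-\av{H_i}\av{L_i-L_i(u)} .
\end{align*}
The second line is at most $3e_\sigma\le3\eta=1/(8R)$. By $\mathcal E_2$ and \eqref{eq:small}, the first term is at most
\[
\kappa\varepsilon\sqrt\alpha\,d\le\frac{d^2}{16}+4\kappa^2\varepsilon^2\alpha\le\frac{d^2}{16}+\frac1{8R}.
\]
If $t(\rho)>u$, then $s=t(\rho)-b>\alpha\ge1$, and $\mathcal E_2$ gives
\[
|L_i(t(\rho))-L_i(u)|\le2\kappa\varepsilon\sqrt s\le\frac{2\kappa\varepsilon s}{\sqrt\alpha}\le\frac s{12\tau}.
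\]
So the second term is at most $W/4$. Altogether,
\begin{equation}\label{eq:cov}
\av{(L_i-1)y_i}\le\frac{d^2}{16}+\frac14\Big(\frac1R+W\Big).
\end{equation}

\noindent\textbf{Step 2} - Let $\psi(y)=e^{-y}-1+y$. This function is convex and satisfies $\psi(y)\ge\psi(|y|)\ge y^2/(2+|y|)$. Since $H_i\ge0$, we have $d\le2\av{H_i}\le6$. Jensen's inequality gives $\av{\psi(y_i)}\ge\psi(d)\ge d^2/8$. Using $\av{y_i}=0$, $L_i\ge1/2$ and \eqref{eq:cov}, we get
\[
\av{L_ie^{-y_i}}=z_\sigma-\av{(L_i-1)y_i}+\av{L_i\psi(y_i)}\ge z_\sigma-\frac14\Big(\frac1R+W\Big).
\]
Now $z_\sigma\ge1/2$, and $1-v/2\ge e^{-v}$ for $v\in[0,1]$. The ratio in \eqref{eq:ind} is therefore at least $e^{-1/R-W}$. By \eqref{eq:meanH},
\[
\log\phi_\sigma\ge-\frac2R-W-\av{H_i}=-\gamma_bh_\sigma+\frac{\gamma_b-2}R\ge-\gamma_bh_\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
By Lemmas \ref{lem:root} and \ref{lem:potential},
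\[
\widetilde\PP[Y\ge1]\le\frac{1-\phi_0^{N_k}}{1-e^{-1}}\le6N_kh_0<\frac14 .
\]
If $Y<1$, then all particles are regular and there are fewer than $R$ of them. A pick selects any given agent with probability at most $3/(6R^2)$. So the first $R$ picks contain a repetition with probability at most $1/4$. Let $\mathcal S$ be the set of realizations with $Y<1$ and no repeated agent. Then $\widetilde\PP[\mathcal S]\ge1/2$.

A realization $S\in\mathcal S$ assigns distinct agents to distinct sources. Write $i\in S$ for these agents and $\sigma(i)$ for their types. By Lemma \ref{lem:wiring}, the wiring agrees with $S$ with conditional $\PP_0$-probability at least $\prod_{i\in S}m_{\sigma(i)}^{-1}$. These events are disjoint for different $S$.

When the wiring agrees with $S$, the agents aware of $k$ are exactly those of $S$, and $k$ is the only arm of $G$ that they know. The likelihood ratio $d\PP_k/d\PP_0$ of the run is then $\prod_{i\in S}L_i$. Consequently,
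\begin{align*}
\E_0\Big[\frac{d\PP_k}{d\PP_0}\mathbf 1_{\{\text{at most $R$ agents aware of }k\}}\,\Big|\,\text{record}\Big]
&\ge\sum_{S\in\mathcal S}\prod_{i\in S}\frac{L_i}{m_{\sigma(i)}}\\
&=\sum_{S\in\mathcal S}\widetilde\PP[S]\prod_{i\in S}z_{\sigma(i)}\ge\frac{(1-\eta)^R}2\ge\frac14 .
\end{align*}
So for each $k\in G$, the probability in the proposition is at least $\frac14\PP_0[\text{Good for }G]$. The blocks cover at least half of the arms, and Lemma \ref{lem:good} completes the proof.
\end{proof}

\subsection{From Spreading to Regret}\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We no longer condition on the clocks or seeds. It suffices to obtain each of the three terms on some instance. By \eqref{eq:range}, $K\ge8$.

\medskip
\noindent\textbf{Term 1:} Give one arm mean $3/4$ and the others mean $1/2$. Messages reach an agent at rate at most $1$. Hence, given the deal, its first epoch precedes every message to it with probability at least $1/2$. It must then play its dealt arm, which is suboptimal with probability at least $1/2$. So $\overline R(T)\ge1/16$.

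\medskip
\noindent\textbf{Term 2:} This is the standard bound under full interaction. Let $t=\lfloor K/(96n\varepsilon^2)\rfloor\le T$. If $t=0$, then $K/(n\varepsilon)\le24$ and Term 1 suffices. Otherwise, consider the plays that occur by time $t$ and are among the first $t$ plays of their agent. Their number is at most $nt$. Its mean is at least $n(t-\sqrt t/2)\ge nt/2$ on every instance. Let $ntf_k$ be the number of these plays that use arm $k$.

Up to time $t$, the average over $k$ of $\mathrm{KL}(\PP_0\|\PP_k)$ equals $-\frac{nt}{2K}\log(1-4\varepsilon^2)\le3\varepsilon^2nt/K\le1/32$. By the inequalities of Pinsker and Jensen, the average of $\E_k[f_k]$ is at most $1/K+1/8\le1/4$. Hence $\overline R(T)\ge\varepsilon t/4$ under some $\PP_k$.

\medskip
\noindent\textbf{Term 3:} Let $\tau=\lfloor c_0/(\lambda^2\varepsilon^2\sqrt M)\rfloor\le T$. If $\tau<1/\varepsilon$, then the third term is bounded by a constant and Term 1 suffices. Otherwise, Proposition \ref{prop:slow} applies. For some $k$, with $\PP_k$-probability at least $1/32$, the clocks are typical and at most $R\le n/4$ agents are aware of $k$ at time $\tau$. By (C3) and (A1), at least $n/4$ agents then play suboptimal arms in their first $\lceil\tau/2\rceil$ epochs. Thus $\overline R(T)\ge\varepsilon\tau/256$, which is of the required order since $M\le3nB/K$.
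\end{proof}

\section{The Good Event - Proof of Lemma \ref{lem:good}}\label{app:good}

We work under $\PP_0$, with the seeds and typical clocks fixed. Choose the block $G$ uniformly and independently of the run. There are at most $n(B+1)\le KM$ cards and messages in total, so $\E[\Gamma]\le2gM$. The lemma follows by adding the three bounds below.

\begin{lemma}
$\PP_0[\mathcal E_1^c]\le1/4$.
\end{lemma}
\begin{proof}
Markov's inequality gives $\PP_0[\Gamma>16gM]\le1/8$. The cards go to distinct agents. Given the past, a message among the first $16gM$ deliveries reaches an earlier recipient of a delivery with probability at most $16gM/(n-1)$. The probability that any of them does so is at most $(16gM)^2/(n-1)\le1/8$, by \eqref{eq:g}.
\end{proof}

\begin{lemma}
$\PP_0[\mathcal E_2^c]\le1/8$.
\end{lemma}
\begin{proof}
Fix an agent and an interval of length $s$ between grid times, and let $\bar s=s\vee1$. By (C1), the agent has at most $3\lambda\bar s$ epochs in the interval. The sum of $\xi$ over its plays of arms of $G$ there is a martingale with increments in $[-1,1]$. By Azuma's inequality, its absolute value is at most $\lambda\sqrt{6\bar s}$, except with probability $2e^{-\lambda}\le2n^{-4}$. There are at most $nQ^2\le n^2$ choices of agent and interval, so all these bounds hold with probability at least $7/8$.

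Suppose that they do, and let $i\in V_\sigma$ with $\sigma$ uncrowded. Since $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, \eqref{eq:causal} and \eqref{eq:small} give
\[
|\log L_i(t(\sigma)+s)|\le2\varepsilon\lambda\sqrt{6\bar s}+12\varepsilon^2\lambda\bar s\le6\lambda\varepsilon\sqrt{\bar s}\le1 .
\]
Event $\mathcal E_2$ follows because $|e^v-1|\le2|v|$ for $|v|\le1$.
\end{proof}

\begin{lemma}
$\PP_0[\mathcal E_3^c]\le1/8$.
\end{lemma}
\begin{proof}
By (C2), a slot contains at most $2\beta n$ epochs, and hence at most $2\beta n$ messages. Given the run up to the decision to send a message, that message is therefore crowded with probability at most $4\beta n/(n-1)\le8\beta$. So the crowded types have expected total size at most $8\beta\E[\Gamma]\le2^{-11}g$. The types with $m_\sigma<6R^2$ have total size at most $6QR^2$.

Now let $\sigma$ be uncrowded. Condition on $G$ and on the run up to time $t(\sigma)$, which determine $V_\sigma$, and suppose that $m_\sigma>0$. Each of the $Q$ averages in $e_\sigma$ has the form $\av{w_i[L_i(\tau)-L_i(s)]}_\sigma$. Here $s\ge t(\sigma)$, and $w_i\in[0,\lambda]$ is determined by time $s$. The processes $L_i$ are martingales that jump at different epochs, so the summands are orthogonal. By \eqref{eq:causal}, each summand has second moment at most
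\[
\lambda^2\big((1+4\varepsilon^2)^{\lambda\tau}-1\big)\le\lambda^2 .
\]
Each average thus has second moment at most $\lambda^2/m_\sigma$. It follows that $\E[m_\sigma e_\sigma^2]\le Q^2\lambda^2$, and so $\E[m_\sigma\mathbf 1_{e_\sigma>\eta}]\le576Q^2\lambda^2R^2$. Summing over the types,
\[
\E\Big[\sum_{\sigma\text{ bad}}m_\sigma\Big]\le2^{-11}g+6QR^2+576Q^3\lambda^2R^2\le2^{-10}g .
\]
Markov's inequality completes the proof.
\end{proof}

\section{Analysis of the Algorithm - Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first study an \emph{ideal} test. In it, all agents use the same stage and threshold, every message is received in the round in which it is sent, and nothing is dropped. The test is \emph{admissible} if $x>\mu_*-\delta$.

In an ideal test, the tokens of an arm form $D$ generations of a Galton--Watson process with $0$ or $2$ offspring. The size of the first generation is Poisson, with mean between $2D\ell$ and $4D\ell$.

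\begin{lemma}\label{lem:token}
Let $m$ be twice the success probability of a token whose arm has mean $\mu$.
\begin{itemize}
\item[(i)] If $\mu\ge x$, then $1\le m\le1+a(\mu-x)$.
\item[(ii)] If $\mu<x$, then $m\le e^{-a(x-\mu)}$, and the token uses $a(1-m)/(x-\mu)$ plays on average.
\item[(iii)] From any position, the walk ends within $8a^2$ plays with probability at least $1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
The walk has independent $\pm1$ steps with mean $\mu-x$. Write $\mu-x=\tanh\theta$. The gambler's ruin formula gives $m=1+\tanh(a\theta)=e^{a\theta}/\cosh(a\theta)$. For $\theta\ge0$, use $\tanh(a\theta)\le a\tanh\theta$. For $\theta<0$, use $\cosh\ge1$ and $\theta\le\tanh\theta$. The mean duration follows from Wald's identity.

For (iii), let $S$ be the position of the walk. Take $(a+S)^2$ if $\mu\ge x$ and $(a-S)^2$ otherwise. This quantity lies in $[0,4a^2]$ and increases by at least $1$ per step in conditional mean. So the mean duration is at most $4a^2$, and Markov's inequality applies.
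\end{proof}

\begin{proposition}\label{prop:test}
In an admissible ideal test, all of the following hold with probability at least $1-5nDe^{-\ell}$.
\begin{itemize}
\item[(a)] If $x\le\mu_*$, then some token succeeds in round $D$.
\item[(b)] Every token that succeeds in round $D$ belongs to an arm with mean above $x-2\ell\delta$.
\item[(c)] Every generation has at most $Z$ tokens in total.
\item[(d)] In every round, each agent has at most $F$ tokens and finishes them within $64a^2F$ plays.
\item[(e)] If some token succeeds in round $D$, then all agents are informed by the end of the test.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $q_r$ be the probability that a token of the best arm leads to a success in generation $r$, counting its own generation as the first. Since $m\ge1$, we have $q_1\ge1/2$ and $q_{r+1}\ge q_r-q_r^2/2$. By induction, $q_r\ge1/(r+1)$. Hence (a) fails with probability at most $e^{-2D\ell q_D}\le e^{-\ell}$.

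(b) By Lemma \ref{lem:token}(ii), the expected number of offending successes is at most $4KD\ell\,e^{-2\ell aD\delta}=4KD\ell\,e^{-2\ell}$. This is at most $e^{-\ell}$, because $D\le6\ell/\varepsilon$.

(c) Admissibility gives $m\le1+a\delta=1+1/D$ for every arm. By Hoeffding's lemma, an offspring variable $\zeta\in\{0,2\}$ satisfies
\[
\E[e^{v\zeta}]\le e^{vm+v^2/2}\le e^{v(1+2/D)},\qquad0\le v\le2/D .
\]
Let $Z_r$ be the total size of generation $r\le D$. Since $(1+2/D)^D/(4D)\le2/D$, we can iterate this bound to get
\[
\E[e^{Z_r/(4D)}]\le\E[e^{2Z_1/D}]\le\exp\big(4KD\ell(e^{2/D}-1)\big)\le e^{28K\ell}.
\]
Hence $\PP[Z_r>Z]\le e^{-2K\ell}\le e^{-\ell}$.

(d) An agent's load in the first round is Poisson with mean at most $2Z/n$. If a later generation has at most $Z$ tokens, then, given their senders, its load is a sum of independent indicators with mean at most $2Z/n$. By Lemma \ref{lem:chernoff}, the load exceeds $F$ with probability at most $e^{-\ell}$.

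Split $64a^2F$ plays into $8F$ groups of $8a^2$. While work remains, each group finishes a token with conditional probability at least $1/2$. So a load of at most $F$ is left unfinished with probability at most $\PP[\mathrm{Bin}(8F,1/2)<F]\le e^{-2F}\le e^{-\ell}$.

(e) Suppose that $I\ge1$ agents are informed, and let $\Phi=n/I-1$. The next round informs $I'\le I$ new agents, where $\E[I']\ge(n-I)(1-e^{-I/n})\ge(n-I)I/(2n)$. Thus $\Phi$ decreases by at least $nI'/(2I^2)$, which has mean at least $\Phi/4$. Initially $\Phi\le n$, and $\Phi\ge1/n$ until all agents are informed. So (e) fails with probability at most $n^2(3/4)^{8\ell}\le e^{-\ell}$.

The total failure probability is at most $(3+D+2nD)e^{-\ell}\le5nDe^{-\ell}$.
\end{proof}

\begin{proposition}\label{prop:tokenregret}
In an admissible ideal test, the tokens of arms with gap at least $2\delta$ cause expected regret at most $8K\ell/\delta$, summed over all agents.
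\end{proposition}
\begin{proof}
Such an arm, with mean $\mu$, satisfies $\mu_*-\mu\le2(x-\mu)$. It has at most $4D\ell/(1-m)$ tokens on average. By Lemma \ref{lem:token}(ii), each causes expected regret at most $2a(1-m)$. The product is $8aD\ell=8\ell/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define the \emph{ideal run} by performing ideal tests, and halting if one of (a)--(e) fails.

\medskip
\noindent\textbf{Step 1: Thresholds.} We claim that each stage of the ideal run starts at a multiple $x$ of $\delta$ with $\mu_*\le x\le\mu_*+(4\ell+2)\delta$. This holds in stage $0$. Suppose that it holds in stage $j$. By (e), all agents agree on the outcome of each test. By (a), the stage ends no later than the first threshold that is at most $\mu_*$. So all its tests are admissible, and there are at most $4\ell+4\le5\ell$ of them.

By (b), the last threshold satisfies $\mu_*-\delta<x<\mu_*+2\ell\delta$. This proves the claim for stage $j+1$. It also shows, again with (b), that every new incumbent has gap at most $3\ell\delta$. After stage $J$, this gap is below $\varepsilon$.

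\medskip
\noindent\textbf{Step 2: Budget.} Broadcast messages are sent in only one test per stage, so each agent sends at most $8\ell^2$ of them. If $D_*=1$, it sends no other messages. Suppose that $D_*>1$. Before halting, the ideal run has at most $5\ell^2D_*$ generations. Each gives a fixed agent at most $240KD_*\ell/n$ tokens in conditional mean. These means sum to at most
\[
\nu=1200KD_*^2\ell^3/n\le B/8 .
\]
By Lemma \ref{lem:chernoff}, except with probability $e^{-\ell}$, the agent sends at most $2(2\nu+\ell)+8\ell^2\le B$ messages.

\medskip
\noindent\textbf{Step 3: Clocks.} A stage has at most $5\ell(D+8\ell)\cdot3U\le135\ell^2DU$ epochs. Since $DU$ does not decrease with $j$, stage $j$ ends by epoch $t_j=135\ell^3DU$. Consider the event that, for every $t\le t_j$, a given agent's $t$-th epoch occurs strictly within $U/2$ of time $t$. By Lemma \ref{lem:clock}, it fails with probability at most
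\[
2\exp\Big(-\frac{U}{4320\,\ell^3D}\Big)\le2e^{-\ell},
\]
where we used $a^2\ge D$ and $F\ge\ell$.

Suppose that this event holds for all agents and stages. Consider a round made of the epochs $s+1,\dots,s+3U$. Its messages are sent at times in $(s+U/2,\,s+5U/2)$. This interval lies between epochs $s$ and $s+3U$ of every agent. So every message is assigned to the correct round.

\medskip
\noindent\textbf{Step 4: Coupling.} Drive the true run and the ideal run with the same deal, token counts, walks and recipients. By (d), an agent's work and messages fit in their thirds of a round. So the two runs agree unless the ideal run halts, or an exception in Step 2 or Step 3 occurs. This has probability at most
\[
\Big(5\ell^2\cdot5n\cdot\frac{6\ell}\varepsilon+n+2n\ell\Big)e^{-\ell}\le\frac CT ,
\]
and so contributes at most $C$ to the regret.

\medskip
\noindent\textbf{Step 5: Regret.} Consider stage $j$ of the ideal run. The plays counted in Proposition \ref{prop:tokenregret} contribute at most $40K\ell^2/(n\delta)$ per agent. Every other play has gap at most $6\ell\delta$, by Step 1. When the two runs agree, an agent makes at most $135\ell^2DU$ plays in the stage. Since $F\le C\ell(KD/n+1)$ and $Da^2=1/(D\delta^2)$, the stage contributes at most
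\[
\frac{C\ell^7}\delta\Big(\frac Kn+\frac1D\Big)\le\frac{C\ell^7}\delta\Big(\frac Kn+\frac1{D_*}+2\delta^{2/3}\Big).
\]
Sum over $j\le J$, using $2^J\le6\ell/\varepsilon$ and $1/D_*\le200\,\ell^{3/2}\sqrt{K/(nB)}$. This gives the stated bound for the average regret up to the end of stage $J$. Later plays have gap below $\varepsilon$. They cost nothing if $\Delta\ge\varepsilon$, and at most $\varepsilon T$ otherwise. Finally, all agents have the same expected regret, since they follow the same rule and the deal is uniform.
\end{proof}

\section{Useful Tail Bounds}

Both of the following bounds are standard.

\begin{lemma}\label{lem:chernoff}
Let $X$ be a finite sum of variables, each of which is Bernoulli or Poisson given the past. If their conditional means sum to at most $\nu$, then $\PP[X\ge2\nu+\ell]\le e^{-\ell}$.
\end{lemma}
\begin{proof}
Successive conditioning gives $\E[e^X]\le e^{(e-1)\nu}$. Apply Markov's inequality.
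\end{proof}

\begin{lemma}\label{lem:clock}
Let $S_r$ be the $r$-th point of a unit rate Poisson process. For $0\le y\le t$,
\[
\PP\Big[\max_{r\le t}|S_r-r|\ge y\Big]\le2e^{-y^2/(8t)} .
\]
\end{lemma}
\begin{proof}
We have $\E[e^{v(S_1-1)}]\le e^{2v^2}$ for $|v|\le1/2$. Apply Doob's maximal inequality to $e^{v(S_r-r)}$ with $v=\pm y/(4t)$.
\end{proof}

\end{document}
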